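\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\renewcommand{\Pr}{\mathsf{Pr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\tn}[1]{{\left\vert\kern-0.25ex\left\vert\kern-0.25ex\left\vert #1
\right\vert\kern-0.25ex\right\vert\kern-0.25ex\right\vert}}

\title{On the Relative Error of Random Matrix Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_1,\ldots,X_n$ be i.i.d.\ complex $d\times d$ matrices with mean $\mu$ and norm at most $L$. The product
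\[
Z_n=\prod_{i=1}^n\Big(I+\frac{X_i}{n}\Big)
\]
is known to concentrate around $e^\mu$, with error bounds proportional to $e^L$ or to $e^{\|\mu\|}$. We show that this factor cannot be improved to $\|e^\mu\|$, and we determine the loss. For $L\ge4$, failure probability $\delta\le1/20$ and $n$ above an explicit threshold, we find the worst case of $\|Z_n-e^\mu\|/\|e^\mu\|$ in every dimension, up to absolute constants. Its order is
\[
L^{-1/4}\,e^{2L/\pi}\sqrt{\frac{\log(d/\delta)}{n}}
\]
when $d\ge L^2$, while for fixed $d$ the dependence on $L$ is $L^{2d-1}$. The extremal example has $e^\mu=I$ and is built from two multiples of unitary matrices whose difference has rank one. The matching upper bound rests on a sharp estimate for $\|e^{s\mu}\|$, $0\le s\le1$, which also gives the order of the largest condition number of the matrix exponential.
\end{abstract}

\section{Setup}

Let $X_1,\ldots,X_n\in\C^{d\times d}$ be i.i.d.\ with $\E X_i=\mu$. We call their distribution \emph{admissible} if $\|X_i\|\le L$ almost surely, where $\|\cdot\|$ is the operator norm. The product
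\[
Z_n=\Big(I+\frac{X_1}{n}\Big)\cdots\Big(I+\frac{X_n}{n}\Big)
\]
converges to $e^\mu$ \cite{EH18}. Henriksen and Ward \cite{HW19} gave a rate and asked whether its logarithmic factors and its dependence on $L$ could be improved. Kathuria, Mukherjee and Srivastava \cite{KMS20} obtained the rate $Le^L\sqrt{\log(d/\delta)/n}$, and Huang, Niles-Weed, Tropp and Ward independently proved the following stronger statement.

\begin{theorem}[{\cite[Theorem I]{HNTW20}}]\label{thm:hntw}
For every admissible distribution and $0\le t\le e$,
\[
\Pr\big[\|Z_n-\E Z_n\|\ge te^{\|\mu\|}\big]\le(d+e)\exp\big(-nt^2/8e^2L^2\big).
\]
\end{theorem}

A scalar example in \cite{KMS20} shows that some exponential factor is needed. In that example, however, the error is large only because $e^\mu$ is large. One may therefore hope to replace $e^{\|\mu\|}$ by $\|e^\mu\|$, which would give a \emph{relative} error of $O(L\sqrt{\log(d/\delta)/n})$. For normal $\mu$ and large $n$ this follows from \cite[Corollary 5.6]{HNTW20}. For general $\mu$ there is an exponential gap: if $\|\mu\|=L$ and $e^\mu=I$, then Theorem~\ref{thm:hntw} has the factor $Le^L$, whereas scalar examples only force the factor $L$.

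In this note we close the gap. Throughout, $c,C>0$ are absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants. We assume $L\ge4$, since for bounded $L$ absolute and relative errors are comparable, and we set
\[
m=\min\{d,\lceil L/\pi\rceil-1\},\qquad H=\frac{(L/\pi)^{m-1}}{(m-1)!}.
\]

\begin{theorem}\label{thm:main}
There are absolute constants $C_0,C,c>0$ with the following property. Let $d\ge1$, $L\ge4$, $0<\delta\le1/20$ and $\ell=\log\frac{d}{m\delta}$. Suppose $n\ge C_0L^2H^2\ell/\sqrt m$, and put
\[
\varepsilon_n=\frac{LH^2}{m^{1/4}}\sqrt{\frac{\ell}{n}}.
\]
\begin{enumerate}
\item[(a)] Every admissible distribution satisfies $\Pr\big[\|Z_n-e^\mu\|>C\varepsilon_n\|e^\mu\|\big]\le\delta$.
\item[(b)] There is an admissible distribution, depending only on $d$ and $L$, for which $e^\mu=I$ and $\Pr\big[\|Z_n-e^\mu\|>c\,\varepsilon_n\big]>\delta$.
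\end{enumerate}
\end{theorem}

By Stirling's formula,
\[
\frac{LH^2}{m^{1/4}}\asymp L^{-1/4}e^{2L/\pi}\qquad\text{whenever } d\ge L/\pi,
\]
while for fixed $d$ this factor grows like $L^{2d-1}$. The condition on $n$ says that $\varepsilon_n\le H/\sqrt{C_0}$, so it holds whenever $\varepsilon_n$ is below a small absolute constant. Thus for $d\ge L^2$ and small $\varepsilon$, the number of factors beyond which relative error $\varepsilon$ is guaranteed has order $L^{-1/2}e^{4L/\pi}\log(d/\delta)/\varepsilon^2$.

The loss arises because $e^{s\mu}$ can be much larger at $s=1/2$ than at $s=0$ or $s=1$, an effect known as the hump \cite{MVL78}. A fluctuation in the middle of the product is then amplified from both sides. Our main tool is a sharp bound on the hump. Write $\|\cdot\|_p$ for the Schatten $p$-norm.

\begin{theorem}\label{thm:hump}
Let $L\ge4$ and let $A\in\C^{d\times d}$ satisfy $\|A\|\le L$. For $0\le s\le1$ and $p\ge\max\{2,\log(d/m)\}$,
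\[
\|e^{sA}\|\le\|e^{sA}\|_p\le CH\,e^{-cm(s-1/2)^2}\,\|e^A\|^s .
\]
Some such $A$ has $e^A=I$ and $\|e^{A/2}\|\ge cH$.
\end{theorem}

The same estimate and example have two consequences beyond products. The relative condition number of the exponential is
\[
\kappa(A)=\frac{\|A\|}{\|e^A\|}\max_{\|E\|\le1}\Big\|\int_0^1e^{sA}Ee^{(1-s)A}\,ds\Big\|,
\]
and the standard bounds are $\|A\|\le\kappa(A)\le\|A\|e^{\|A\|}/\|e^A\|$; see \cite{VL77} and \cite[Chapter 10]{Hig08}.

\begin{corollary}\label{cor}
Let $L\ge4$ and $\kappa_*=LH^2/\sqrt m$, so that $\kappa_*\asymp L^{-1/2}e^{2L/\pi}$ for $d\ge L/\pi$.
\begin{enumerate}
\item[(a)] $\max\{\kappa(A):A\in\C^{d\times d},\ \|A\|\le L\}\asymp\kappa_*$.
\item[(b)] Let $0<\varepsilon\le c$. If an estimator based on $X_1,\ldots,X_n$ is within $\varepsilon\|e^\mu\|$ of $e^\mu$ with probability at least $2/3$ for every admissible distribution, then $n\ge c\kappa_*^2/\varepsilon^2$.
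\end{enumerate}
\end{corollary}

\begin{remark}[Related Work]
The informal display (2.5) in the March 2020 version of \cite{HNTW20} is written with $\|\E Z_n\|$ on the right. Theorem~\ref{thm:main}(b) shows that it cannot hold in that form with an absolute constant. The theorems of \cite{HNTW20}, which use the product of the norms of the means, are unaffected.

Section~\ref{sec:mart} uses the Doob martingale of \cite{KMS20} and the Schatten norm method of \cite{HNTW20}; the new input is Theorem~\ref{thm:hump}. Lemma~\ref{lem:sweep} is a form of partial balayage (see \cite{GS94}), and measures with a density constraint appear in a similar role in the theory of discrete orthogonal polynomials \cite{Rak96}. Our example uses compressed shifts, a classical source of extremal matrices (see \cite{Nik06}), and their unitary rank one perturbations, due to Clark \cite{Cla72}.
\end{remark}

\section{Bounding the Hump via Subharmonic Functions}\label{sec:hump}

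The constant $1/\pi$ has a simple origin. If $\|e^A\|=1$, the entire function $(e^z-e^A)(z-A)^{-1}$ has norm at most $2e^{(\Re z)_+}$ on the circle $|z|=L+1$, and the mean of $(\Re z)_+$ over that circle is $(L+1)/\pi$. Subharmonicity then bounds the function at the center by $2e^{(L+1)/\pi}$. We refine this observation so that it accounts for the dimension and loses only a constant, and then recover $e^{sA}$ by a contour integral.

Put $q=L/(\pi m)>1$. We will often use
\begin{equation}\label{eq:H}
H=q^{m-1}\frac{m^m}{m!}\asymp\frac{q^{m-1}e^m}{\sqrt m},\qquad H\ge m .
\end{equation}
Fix $A$ with $\|A\|\le L$, and let
\[
b=\log\|e^A\|\in[-L,L],\qquad r=L(1+1/m),\qquad D=\{|z|<r\}.
\]
Then $\|(z-A)^{-1}\|\le m/L$ on $\partial D$. The Green function of $D$ and the potential of a measure $\nu$ on $D$ are
\[
g(z,w)=\log\frac{|r^2-\bar zw|}{r|z-w|},\qquad G_\nu(z)=\int g(z,w)\,d\nu(w).
\]
Let $\omega(z)=(\Re z-b)_+$, and let $\Lambda$ be $\frac1{2\pi}$ times length measure on the chord $\{\Re z=b\}\cap D$. Thus $\Delta\omega=2\pi\Lambda$ in $D$. We use standard facts on subharmonic functions from \cite{Ran95}.

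The first lemma lets us replace the eigenvalues of $A$ by a measure of bounded density on this chord.

\begin{lemma}\label{lem:sweep}
Let $\nu$ be a positive measure with finite support in $D$. There is a measure $\eta$ with $0\le\eta\le\Lambda$ and $\eta(D)\le\nu(D)$ such that every subharmonic function $\psi\le\omega+G_\nu$ on $D$ satisfies $\psi\le\omega+G_\eta$.
\end{lemma}

\begin{proof}
The family of such $\psi$ contains $\omega$. It is uniformly bounded above by the maximum principle, since $G_\nu$ vanishes on $\partial D$. As $\omega+G_\nu$ is continuous with values in $[0,\infty]$, the upper semicontinuous regularization $\Psi$ of the supremum of the family belongs to the family. So $V=\Psi-\omega$ is bounded and upper semicontinuous, and $0\le V\le G_\nu$.

Let $U$ be a disc with $\overline U\subset D$, and let $\widetilde V$ be the Poisson integral of $V|_{\partial U}$. Since $G_\nu$ is superharmonic, $\widetilde V\le G_\nu$ in $U$. The function $\omega+\widetilde V$ is subharmonic in $U$, and its upper limits on $\partial U$ are at most $\Psi$. Replacing $\Psi$ by $\max\{\Psi,\omega+\widetilde V\}$ inside $U$ therefore gives another member of the family. Hence $\widetilde V\le V$, so $V$ dominates its circle averages and $\Delta V\le0$ as a distribution. Consequently
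\[
\eta:=-\frac{\Delta V}{2\pi}=\Lambda-\frac{\Delta\Psi}{2\pi}
\]
satisfies $0\le\eta\le\Lambda$.

Because $\eta$ has bounded density on a segment, $G_\eta$ is continuous and tends to zero at $\partial D$. By Weyl's lemma and the maximum principle, $V=G_\eta$ almost everywhere. The sub-mean inequality then gives $\Psi\le\omega+G_\eta$ everywhere. Also $G_\eta\le G_\nu$. The mean of $g(\cdot,w)$ over $|z|=t$ is $\log(r/\max\{t,|w|\})$, so averaging the last inequality gives $\eta(\{|w|\le t\})\le\nu(D)$ for every $t<r$.
\end{proof}

The next two lemmas estimate the potentials of such measures.

\begin{lemma}\label{lem:one}
Let $0<R\le r$, $z\in D$, $x=\Re z-b$ and $\gamma_z=g(z,\cdot)-\log(r/R)$. Then
\[
\int(\gamma_z)_+\,d\Lambda\le\frac R\pi,\qquad
\int(\gamma_z)_+\,d\Lambda+\frac{|x|}2\le\frac R\pi-cR\frac{|z|^2}{r^2}+C\frac{x^2}{R}.
\]
\end{lemma}

\begin{proof}
Put $a=z/r$ and $\rho=R/r$. The set $\{\gamma_z>0\}$ is the image of the unit disc under
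\[
\zeta(w)=r\,\frac{a+\rho w}{1+\rho\bar aw}=z+\frac{R(1-|a|^2)w}{1+\rho\bar aw},
\]
and $\gamma_z(\zeta(w))=-\log|w|$. So $\gamma_z$ is the Green function of that set with pole $z$. Let $w$ be uniform on the unit circle and $Y=\Re(\zeta(w)-z)$. The Poisson--Jensen formula for $\frac12|\Re\zeta-b|$, whose Laplacian is $2\pi\Lambda$, reads
\begin{equation}\label{eq:PJ}
\int(\gamma_z)_+\,d\Lambda+\frac{|x|}2=\frac12\E|Y+x|.
\end{equation}
With $\vartheta=\arg(w+\rho a)$ we have $Y=R(1-|a|^2)\cos\vartheta/|w+\rho a|$. Moreover $|dw|=|w+\rho a|\,d\vartheta/\cos\chi$, where the angle $\chi$ between $w$ and $w+\rho a$ is acute and has $|\sin\chi|\le|a|$. Therefore
\[
\frac12\E|Y|\le\frac{R\sqrt{1-|a|^2}}{4\pi}\int_0^{2\pi}|\cos\vartheta|\,d\vartheta\le\frac R\pi\Big(1-\frac{|a|^2}2\Big).
\]
The first claim follows from \eqref{eq:PJ} and the triangle inequality.

If $|a|\le1/2$ then $|Y-R\Re w|\le3R|a|$, so $Y+t$ has the sign of $\Re w$ unless $|\Re w|\le3|a|+|t|/R$. This gives $|\E\operatorname{sgn}(Y+t)|\le C(|a|+|t|/R)$, a bound which is trivial for $|a|>1/2$. Integrating in $t$,
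\[
\E|Y+x|\le\E|Y|+C|a||x|+Cx^2/R\le\E|Y|+\frac{R|a|^2}{2\pi}+C'x^2/R .
\]
Together with \eqref{eq:PJ} this proves the second claim.
\end{proof}

Now take $R=\pi m$ if $m=d$, and $R=r$ if $m<d$. Let $\lambda=\log(r/R)\ge0$. In the first case $e^{\lambda d}\le eq^m$. In the second case $\lambda=0$ and $L\le\pi(m+1)$. In both cases, by \eqref{eq:H},
\begin{equation}\label{eq:R}
\pi m\le R\le\pi(m+3),\qquad \frac{e^{\lambda d+R/\pi}}{L}\le\frac{CH}{\sqrt m}.
\end{equation}
Define $\beta(z)=1$ for $|z|\le r/2$ and $\beta(z)=m$ otherwise. For real $x$, let $I_x$ be the possibly empty chord $\{\Re z=b+x\}\cap D$.

\begin{lemma}\label{lem:line}
Suppose $m$ exceeds a sufficiently large absolute constant. If $0\le\eta\le\Lambda$ and $\eta(D)\le d$, then for every real $x$,
\[
\frac1L\int_{I_x}\beta(z)\,e^{G_\eta(z)+|x|/2}\,|dz|\le CHe^{Cx^2/m}.
\]
\end{lemma}

\begin{proof}
On $I_x$ let $\Phi=G_\eta+|x|/2-\lambda d-R/\pi$. By Lemma~\ref{lem:one},
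\begin{equation}\label{eq:onept}
\Phi(z)\le\int\gamma_z\,d\eta+\frac{|x|}2-\frac R\pi\le C\frac{x^2}m-cm\frac{|z|^2}{r^2}.
\end{equation}
We claim that $\Phi$ cannot be large at two distant points: if $z_1,z_2\in I_x$ and $t=|z_1-z_2|$, then
\begin{equation}\label{eq:twopt}
\min\{\Phi(z_1),\Phi(z_2)\}\le C\frac{x^2}m-cm\log\Big(1+\frac{t^2}{m^2}\Big).
\end{equation}

\emph{Case $t\le8R$.} Put $\tau=\min\{t/R,1\}$. It suffices to bound the minimum by $Cx^2/m-c\tau^2R$. This follows from \eqref{eq:onept} if $|x|\ge\tau R/20$ or $\max_j|z_j|\ge\tau r/20$, so assume that neither holds. Label the points so that $\Im z_1>\Im z_2$, and consider the segment
\[
w=b+i(\Im z_1+yR),\qquad 1-2\tau/3\le y\le1-\tau/3 .
\]
On it, $|w-z_1|\le R(1-\tau/3+\tau/20)$ and $|w-z_2|\ge R(1+\tau/3)$. In particular the segment lies in $D$, and its $\Lambda$-measure is $\tau R/(6\pi)$. We have
\[
\gamma_{z_j}(w)=\log\frac R{|w-z_j|}+\log\Big|1-\frac{\bar z_jw}{r^2}\Big|,
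\]
and the last term is at most $\tau/19$ in absolute value. Hence $\gamma_{z_1}\ge\tau/5$ and $\gamma_{z_2}\le-\tau/5$ on the segment, and so
\[
\int(\gamma_{z_1}+\gamma_{z_2})\,d\eta\le\int(\gamma_{z_1}+\gamma_{z_2})_+\,d\Lambda
\le\int(\gamma_{z_1})_+\,d\Lambda+\int(\gamma_{z_2})_+\,d\Lambda-\frac{\tau^2R}{30\pi}.
\]
The first inequality in \eqref{eq:onept} and Lemma~\ref{lem:one} finish this case.

\emph{Case $t>8R$.} The open discs of radius $t/2$ around $z_1$ and $z_2$ are disjoint. One of them, say the disc $U$ around $z_1$, has $\eta(U)\le d/2$. Outside $U$ we have $g(z_1,\cdot)\le\lambda':=\log(4r/t)$, and $0\le\lambda'\le\lambda$. Thus
\[
G_\eta(z_1)\le\int(\gamma_{z_1})_+\,d\Lambda+\lambda\eta(U)+\lambda'(d-\eta(U))
\le\int(\gamma_{z_1})_+\,d\Lambda+\lambda d-\frac d2\log\frac t{4R}.
\]
Since $d\ge m\asymp R$, Lemma~\ref{lem:one} gives \eqref{eq:twopt}.

Inequality \eqref{eq:twopt} bounds the diameter, and hence the length, of each superlevel set of $\Phi$. Integrating over the levels gives
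\[
\int_{I_x}e^{\Phi/2}\,|dz|\le e^{Cx^2/m}\int_0^\infty\Big(1+\frac{t^2}{m^2}\Big)^{-cm}dt
\le e^{Cx^2/m}\int_0^\infty\frac{dt}{1+ct^2/m}\le C\sqrt m\,e^{Cx^2/m},
\]
provided $cm\ge1$. By \eqref{eq:onept} we also have $\beta e^{\Phi/2}\le Ce^{Cx^2/m}$ on $I_x$. Combine these two bounds with \eqref{eq:R}.
\end{proof}

We apply these estimates to the entire function
\[
F(z)=(e^{z-b}-e^{A-b})(z-A)^{-1}.
\]

\begin{lemma}\label{lem:F}
Let $m\ge10$ and $p\ge\max\{2,\log(d/m)\}$. There is a measure $\eta$ with $0\le\eta\le\Lambda$ and $\eta(D)\le d$ such that, for all $z\in D$,
\[
\|F(z)\|_p\le\frac CL\,e^{\omega(z)}\Big(\beta(z)e^{G_\eta(z)}+m^{3/2}q^{m/10}e^{m/3}\Big).
\]
\end{lemma}

\begin{proof}
Let $\nu$ count the eigenvalues of $A$ with algebraic multiplicity, and let $\eta$ be given by Lemma~\ref{lem:sweep}. Let $B$ be the Blaschke product of $D$ with these zeros, so that $|B|=e^{-G_\nu}$.

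\emph{The largest singular value.} Fix unit vectors $u,v$, and put
\[
f_0(z)=v^*(z-A)^{-1}u,\qquad f_1(z)=v^*(z-A)^{-1}e^{A-b}u.
\]
Let $h$ be the harmonic function in $D$ with boundary values $\log(1/L+|f_0|+|f_1|)$. Each $Bf_j$ is holomorphic near $\overline D$, so $\log|f_j|\le h+G_\nu$. Since $v^*Fu=e^{z-b}f_0-f_1$, the subharmonic function $\log|v^*Fu|-h-\log2$ is at most $\omega+G_\nu$. Lemma~\ref{lem:sweep} yields
\[
|v^*Fu|\le2e^{h+\omega+G_\eta}.
\]

We have $e^h\le3m/L$ throughout $D$. Near the center, the classical argument of Kolmogorov and Smirnov does better. For a vector $y\ne0$, the function $f(z)=y^*(I-A/z)^{-1}y$ is holomorphic with positive real part for $L<|z|\le\infty$. Hence $|f|^{1/2}\le\sqrt2\,\Re f^{1/2}$, and the mean of $|f|^{1/2}$ over $\partial D$ is at most $\sqrt2\|y\|$. By polarization, the means of $|f_0|^{1/2}$ and $|f_1|^{1/2}$ are at most $CL^{-1/2}$. For $|z|\le r/2$ the Poisson kernel is at most $3$, so Jensen's inequality gives $e^{h(z)/2}\le CL^{-1/2}$. As $\eta$ does not depend on $u$ and $v$,
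\begin{equation}\label{eq:Fop}
\|F\|\le\frac{C\beta}L\,e^{\omega+G_\eta}.
\end{equation}

\emph{The remaining singular values.} Let $k=\lceil10d/m\rceil\le d$. By Jacobi's identity, each $k\times k$ minor of $(z-A)^{-1}$ is a polynomial divided by $\det(z-A)$. So $B(z)\wedge^k(z-A)^{-1}$ is holomorphic near $\overline D$, and its norm is at most $(m/L)^k$ by the maximum principle. Consequently
\[
\frac1k\log\|{\wedge^k}F\|-\log\frac{2m}L\le\omega+G_{\nu/k}.
\]
The left side is subharmonic. By Lemma~\ref{lem:sweep} we may replace $\nu/k$ by a positive measure $\eta'\le\Lambda$ of mass at most $m/10$. The first bound of Lemma~\ref{lem:one}, with $\pi m/10$ in place of $R$, gives
\[
G_{\eta'}\le\frac m{10}\log\frac{10r}{\pi m}+\frac m{10}\le\frac m{10}\log q+\frac m3+1,
\]
since $\log(10e)<10/3$. The $k$th largest singular value of $F$ therefore satisfies
\[
\sigma_k(F)\le\|{\wedge^k}F\|^{1/k}\le\frac{Cm}L\,q^{m/10}e^{m/3}e^\omega .
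\]
Finally $\|F\|_p\le k^{1/p}\|F\|+d^{1/p}\sigma_k(F)$, where $k^{1/p}\le C$ and $d^{1/p}\le e\sqrt m$. Now use \eqref{eq:Fop}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:hump}]
First suppose that $m$ is bounded by an absolute constant. Then so is $d^{1/p}$, and it suffices to show $\|e^{sA}\|\le CHe^{sb}$. If $m<d$, this holds because $L$ is bounded. If $m=d$, we use Van Loan's bound \cite{VL77}
\[
\|e^{sA}\|\le e^{s\alpha}\sum_{j<d}\frac{\|sN\|^j}{j!},
\]
where $\alpha$ is the largest real part of an eigenvalue and $N$ is the strictly triangular part of a Schur form of $A$. Here $\alpha\le b$ and $\|N\|\le2L$, so the right side is at most $CL^{m-1}e^{sb}\le C'He^{sb}$.

Now let $m$ be large and $|x|\le m/4$. Split $\partial D$ into the arcs $\Gamma_-$ and $\Gamma_+$ to the left and right of the line $\Re z=b+x$; one of them may be empty. In Cauchy's formula for $e^{s(A-b)}$, substitute
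\[
e^{z-b}(z-A)^{-1}=e^{A-b}(z-A)^{-1}+F(z)
\]
on $\Gamma_+$. Since $F$ is entire, its integral can be moved to the chord $I_x$, oriented upward. This gives
\begin{align*}
2\pi i\,e^{s(A-b)}={}&\int_{\Gamma_-}e^{s(z-b)}(z-A)^{-1}dz+\int_{\Gamma_+}e^{(s-1)(z-b)}e^{A-b}(z-A)^{-1}dz\\
&+\int_{I_x}e^{(s-1)(z-b)}F(z)\,dz .
\end{align*}
On the arcs the scalar exponentials have modulus at most $e^{|x|}$, so the first two integrals have $p$-norm at most $Cm^{3/2}e^{|x|}$. On $I_x$ we have
\[
|e^{(s-1)(z-b)}|\,e^{\omega(z)}=e^{(s-1/2)x+|x|/2}\le e^{|x|}.
\]
Lemmas~\ref{lem:line} and~\ref{lem:F} now show that, for an absolute constant $C_1\ge1$,
\[
\|e^{s(A-b)}\|_p\le CH\exp\Big(\big(s-\tfrac12\big)x+C_1\frac{x^2}m\Big)+Cm^{3/2}q^{m/10}e^{7m/12}.
\]
By \eqref{eq:H}, the last term is at most $CHe^{-m/4}$. The choice $x=-m(s-\frac12)/(2C_1)$ completes the proof.
\end{proof}

\section{Relative Concentration via a Martingale Expansion}\label{sec:mart}

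We now feed Theorem~\ref{thm:hump} into the Doob martingale of the product. For the lower bound we will also need to know that the error is dominated by its linear part,
\[
S=\sum_{k=1}^ne^{k\mu/n}\,\xi_k\,e^{(n-k)\mu/n},\qquad \xi_k=\frac{X_k-\mu}n .
\]
Take $p=\ell$, which is at least $\max\{2,\log(d/m)\}$, and write $\tn{Y}=(\E\|Y\|_p^p)^{1/p}$. We use the following inequality of Ricard and Xu \cite{RX16}; see also \cite[(4.5)]{HNTW20}.

\begin{theorem}\label{thm:RX}
If $p\ge2$ and $Y_1,\ldots,Y_n$ are matrix martingale differences, then
\[
\tn{\sum\nolimits_kY_k}^2\le(p-1)\sum\nolimits_k\tn{Y_k}^2.
\]
\end{theorem}

Set $\theta=LHm^{-1/4}\sqrt{\ell/n}$. Then $\varepsilon_n=\theta H$, and the hypothesis of Theorem~\ref{thm:main} is $\theta\le C_0^{-1/2}$. Also $L^2/n\le\theta^2$ by \eqref{eq:H}.

\begin{lemma}\label{lem:lin}
If $\theta$ is below a sufficiently small absolute constant, then every admissible distribution satisfies
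\[
\tn{S}\le C\theta H\|e^\mu\|,\qquad \tn{Z_n-e^\mu-S}\le C\theta^2H\|e^\mu\|.
\]
\end{lemma}

\begin{proof}
Write $\|e^\mu\|=e^b$, and note that $n\ge L^2$ and $|b|/n\le1$. Suppose $W_k$ is a function of $X_1,\ldots,X_{k-1}$ with $\tn{W_k}\le\alpha e^{bk/n}$, and $N_k$ is deterministic with $\|N_k\|\le\alpha'$. We have $\|\xi_k\|\le2L/n$ and $\sum_{j=0}^ne^{-2cm(j/n-1/2)^2}\le Cn/\sqrt m$. Theorems~\ref{thm:hump} and~\ref{thm:RX} therefore give, for $j\le n$,
\begin{equation}\label{eq:conv}
\tn{\sum_{k=1}^jW_k\,\xi_k\,e^{(j-k)\mu/n}N_k}\le C\alpha\alpha'\theta\,e^{bj/n}.
\end{equation}
Taking $W_k=e^{k\mu/n}$, $\alpha=CH$ and $N_k=I$ proves the bound on $S$.

Let $M=I+\mu/n$. Then $\log M=\mu/n+E$, where $E$ commutes with $\mu$ and $\|E\|\le L^2/n^2$. So for $0\le j\le n$, both $M^j$ and $M^{j-1}$ equal $e^{j\mu/n}$ times a commuting factor within $CL^2/n\le C\theta^2$ of $I$. The partial products $P_j=\prod_{i\le j}(I+X_i/n)$ satisfy the telescoping identity
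\begin{equation}\label{eq:doob}
P_j-M^j=\sum_{k=1}^jP_{k-1}\,\xi_k\,M^{j-k}.
\end{equation}
Put $Q=\max_{0\le j\le n}e^{-bj/n}\tn{P_j-M^j}$. Then $\tn{P_{k-1}}\le C(H+Q)e^{bk/n}$, so \eqref{eq:conv} and \eqref{eq:doob} give $Q\le C\theta(H+Q)$. For small $\theta$ it follows that $Q\le C\theta H$.

Now take $j=n$ in \eqref{eq:doob}. By \eqref{eq:conv}, replacing each $P_{k-1}$ by $M^{k-1}$ changes the sum by at most $C\theta Qe^b\le C\theta^2He^b$ in the norm $\tn{\cdot}$. Next, replacing $M^{k-1}$ by $e^{k\mu/n}$ and $M^{n-k}$ by $e^{(n-k)\mu/n}$ changes it by at most $C\theta^3He^b$ and produces $S$. Finally, $\|M^n-e^\mu\|_p\le C\theta^2\|e^\mu\|_p\le C\theta^2He^b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Lemma~\ref{lem:lin} gives $\tn{Z_n-e^\mu}\le C\varepsilon_n\|e^\mu\|$. By Markov's inequality, $\|Z_n-e^\mu\|$ exceeds $e$ times this bound with probability at most $e^{-\ell}\le\delta$.
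\end{proof}

\section{Lower Bound}

We construct a highly non-normal logarithm of the identity, together with a direction in which it can be perturbed by $L$ while its norm stays at most $L$.

Let $J$ be the set of integers from $j_0=-\lfloor(m-1)/2\rfloor$ to $j_0+m-1$. Put $\tau=2\pi/L<2/m$ and $a_j=i\tau j$, so that $|a_j|<1$ for $j\in J$. Let
\[
B(z)=\prod_{j\in J}\frac{z-a_j}{1-\bar a_jz},\qquad \mathcal K=\mathcal H\ominus B\mathcal H,
\]
where $\mathcal H$ is the Hardy space of power series with square summable coefficients. The space $\mathcal K$ has dimension $m$, and we identify it with $\C^m$ through an orthonormal basis. Let $\Pi$ be the orthogonal projection onto $\mathcal K$, and define $Tf=\Pi(zf)$ on $\mathcal K$.

Since $B(0)=0$, the functions $u=1$ and $v=B/z$ are unit vectors in $\mathcal K$. For $f\in\mathcal K$ we have $zf\perp zB\mathcal H$, and hence $Tf=zf-\langle f,v\rangle B$. Thus $Tv=0$, and $T$ maps $v^\perp$ isometrically onto $u^\perp$. It follows that $\|T\|\le1$ and that
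\begin{equation}\label{eq:clark}
T+uv^*\quad\text{and}\quad T-uv^*\quad\text{are unitary.}
\end{equation}
As $B\mathcal H$ is invariant under multiplication by $z$, we have $h(T)f=\Pi(hf)$ for every entire $h$. The function $e^{Lz}-1$ vanishes at each $a_j$, so it is divisible by $B$, and
\[
e^{LT}=I .
\]

The hump is visible in a single matrix entry. By the residue theorem,
\[
\phi(s):=v^*e^{sLT}u=\frac1{2\pi i}\oint_{|z|=1}\frac{e^{sLz}}{B(z)}\,dz
=\sum_{j\in J}\frac{e^{2\pi ijs}}{B'(a_j)}=\varsigma\sum_{j\in J}(-1)^jw_je^{2\pi ijs},
\]
where $\varsigma$ is a constant of modulus one and
\[
w_j=H\cdot2^{-(m-1)}\binom{m-1}{j-j_0}\prod_{k\in J}(1-\tau^2jk)>0 .
\]
In particular $\phi(s)\phi(1-s)=\varsigma^2|\phi(s)|^2$.

\begin{lemma}\label{lem:phi}
We have
\[
|\phi(1/2)|\ge cH,\qquad \int_0^1|\phi|^2\,ds\ge\frac{cH^2}{\sqrt m},\qquad \int_0^1|\phi|^4\,ds\ge\frac{cH^4}{\sqrt m}.
\]
\end{lemma}

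\begin{proof}
Let $J_0=\{j\in\mathbb Z:|j|\le\sqrt m/4\}\subseteq J$, so that $|J_0|\asymp\sqrt m$. Fix $j\in J_0$, and pair $k$ with $-k$ in the product defining $w_j$. There are at most $m/2$ pairs, and each contributes $1-\tau^4j^2k^2\ge1-1/(4m)$. At most one nonzero $k$ is unpaired, and it contributes at least $1-\tau|j|\ge1/2$. So the product is at least $7/16$. The binomial probability in $w_j$ is at least $c/\sqrt m$ by Stirling's formula. Hence $w_j\ge cH/\sqrt m$ on $J_0$.

The first two claims follow, since $|\phi(1/2)|=\sum_jw_j$ and $\int_0^1|\phi|^2=\sum_jw_j^2$. For the third, Parseval's identity and the Cauchy--Schwarz inequality give
\[
\int_0^1|\phi|^4\,ds=\sum_k\Big(\sum_{j+j'=k}w_jw_{j'}\Big)^2\ge\frac1{2|J_0|}\Big(\sum_{j\in J_0}w_j\Big)^4\ge\frac{cH^4}{\sqrt m}.\qedhere
\]
\end{proof}

The $d\times d$ matrix $A=LT\oplus0$ thus proves the last assertion of Theorem~\ref{thm:hump}.

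\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $N=\lfloor d/m\rfloor$. With independent uniform signs $\epsilon_{k,t}$, define
\[
X_k=\bigoplus_{t=1}^NL\,(T+\epsilon_{k,t}\,uv^*)\ \oplus\ 0_{d-Nm}.
\]
By \eqref{eq:clark} we have $\|X_k\|=L$, and $e^\mu=I$. The $t$th diagonal block $S_t$ of $S$ satisfies
\[
v^*S_tu=\varsigma^2\sum_{k=1}^ny_k\epsilon_{k,t},\qquad y_k=\frac Ln|\phi(k/n)|^2 .
\]
The function $|\phi|^4$ is a trigonometric polynomial of degree at most $2(m-1)<n$. So by Lemma~\ref{lem:phi},
\[
\sigma^2:=\sum_{k=1}^ny_k^2=\frac{L^2}n\int_0^1|\phi|^4\,ds\ge\frac{cL^2H^4}{n\sqrt m}.
\]
Theorem~\ref{thm:hump} gives $|\phi|\le CH$, and hence $\max_ky_k^2\le C\sigma^2\sqrt m/n$.

Let $\ell'=\lfloor\log_{11}(N/\delta)\rfloor$, so that $\ell'\ge1$ and $\ell'\asymp\ell$. For large $C_0$ we have $\max_ky_k^2\le\sigma^2/(2\ell')$. We can therefore greedily split $\{1,\ldots,n\}$ into $\ell'$ groups, each with $\sum y_k^2\ge\sigma^2/(2\ell')$. A Rademacher sum $Y$ is symmetric and has $\E Y^4\le3(\E Y^2)^2$, so the Paley--Zygmund inequality gives
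\[
\Pr\Big[Y\ge\tfrac12(\E Y^2)^{1/2}\Big]\ge\frac3{32}>\frac1{11}.
\]
Applying this to all the groups, with either common sign, yields
\[
\Pr\Big[|v^*S_tu|\ge\sigma\sqrt{\ell'/8}\Big]\ge2\cdot11^{-\ell'}\ge\frac{2\delta}N .
\]
The blocks are independent, so $\|S\|\ge\sigma\sqrt{\ell'/8}\ge c\theta H$ with probability at least $1-e^{-2\delta}\ge3\delta/2$.

On the other hand, Lemma~\ref{lem:lin} and Markov's inequality give $\|Z_n-I-S\|\le C\theta^2H$ outside an event of probability $e^{-2\ell}\le\delta^2$. If $C_0$ is large then $C\theta<c/2$. Hence $\|Z_n-I\|>c\theta H/2=c\varepsilon_n/2$ with probability at least $3\delta/2-\delta^2>\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) Theorem~\ref{thm:hump} gives $\kappa(A)\le CLH^2\int_0^1e^{-2cm(s-1/2)^2}ds\le C\kappa_*$. For $A=LT\oplus0$ and $E=uv^*\oplus0$, Lemma~\ref{lem:phi} gives
\begin{equation}\label{eq:frechet}
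\Big\|\int_0^1e^{sA}Ee^{(1-s)A}\,ds\Big\|\ge\int_0^1|\phi|^2\,ds\ge\frac{c_1\kappa_*}L
\end{equation}
with an absolute constant $c_1>0$. If $m\ge2$ then $\|A\|=L$, so $\kappa(A)\ge c_1\kappa_*$. If $m=1$ then $\kappa(LI)=L=\kappa_*$.

(b) Keep these $A$ and $E$, and let $X=A+\epsilon LE$, where the sign $\epsilon$ has mean either $0$ or $t=6\varepsilon/(c_1\kappa_*)$. For small $\varepsilon$ we have $t\le tLH\le1$. Both distributions are admissible, and the matrices to be estimated are $I$ and $Y=e^{A+tLE}$. Since $\|e^{sA}\|\le CH$ for $0\le s\le1$, the term of order $k$ in the Dyson series for $Y$ has norm at most $(CH)^{k+1}(tL)^k/k!$. Together with \eqref{eq:frechet} and $H\ge m$, this gives
\[
\|Y-I\|\ge6\varepsilon-Ct^2L^2H^3\ge6\varepsilon-C'\varepsilon^2\ge3\varepsilon .
\]
If one matrix were within $\varepsilon$ of $I$ and within $\varepsilon\|Y\|$ of $Y$, we would have $\|Y-I\|\le2\varepsilon/(1-\varepsilon)<3\varepsilon$. So the estimator distinguishes $n$ signs of mean $0$ from $n$ signs of mean $t$ with success probability at least $2/3$. The relative entropy of the second law with respect to the first is at most $nt^2$, and Pinsker's inequality forces $n\ge c/t^2$.
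\end{proof}

\begin{thebibliography}{HNTW20}

\bibitem[Cla72]{Cla72} D.~N. Clark, \emph{One dimensional perturbations of restricted shifts}, J. Analyse Math. \textbf{25} (1972), 169--191.

\bibitem[EH18]{EH18} J.~Emme and P.~Hubert, \emph{Limit laws for random matrix products}, Math. Res. Lett. \textbf{25} (2018).

\bibitem[GS94]{GS94} B.~Gustafsson and M.~Sakai, \emph{Properties of some balayage operators, with applications to quadrature domains and moving boundary problems}, Nonlinear Anal. \textbf{22} (1994), 1221--1245.

\bibitem[Hig08]{Hig08} N.~J. Higham, \emph{Functions of Matrices: Theory and Computation}, SIAM, 2008.

\bibitem[HNTW20]{HNTW20} D.~Huang, J.~Niles-Weed, J.~A. Tropp and R.~Ward, \emph{Matrix concentration for products}, arXiv:2003.05437 (2020).

\bibitem[HW19]{HW19} A.~Henriksen and R.~Ward, \emph{Concentration inequalities for random matrix products}, arXiv:1907.05833 (2019).

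\bibitem[KMS20]{KMS20} T.~Kathuria, S.~Mukherjee and N.~Srivastava, \emph{On concentration inequalities for random matrix products}, arXiv:2003.06319 (2020).

\bibitem[MVL78]{MVL78} C.~Moler and C.~Van Loan, \emph{Nineteen dubious ways to compute the exponential of a matrix}, SIAM Rev. \textbf{20} (1978), 801--836.

\bibitem[Nik06]{Nik06} N.~K. Nikolski, \emph{Condition numbers of large matrices, and analytic capacities}, St. Petersburg Math. J. \textbf{17} (2006), 641--682.

\bibitem[Rak96]{Rak96} E.~A. Rakhmanov, \emph{Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable}, Sb. Math. \textbf{187} (1996), 1213--1228.

\bibitem[Ran95]{Ran95} T.~Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.

\bibitem[RX16]{RX16} \'E.~Ricard and Q.~Xu, \emph{A noncommutative martingale convexity inequality}, Ann. Probab. \textbf{44} (2016), 867--882.

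\bibitem[VL77]{VL77} C.~Van Loan, \emph{The sensitivity of the matrix exponential}, SIAM J. Numer. Anal. \textbf{14} (1977), 971--981.

\end{thebibliography}

\end{document}
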